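\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[theorem]
\newcommand{\R}{{\mathbb R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\del}{\partial}
\newcommand{\dom}{{\rm dom}\kern.15em}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}

\begin{document}
\thispagestyle{empty}

\begin{center}
{\large\sc A Short Proof of the Subdifferential Test for Optimality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
We give a short proof of the Jules--Lassonde theorem characterizing the minimum
points of a lower semicontinuous function on an open convex subset of a Banach
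space. Ekeland's variational principle is applied once, to an explicit Lipschitz
perturbation of the function. The argument needs no directional derivative,
mean value theorem, convex sum rule or passage to the limit.

\medbreak\noindent
\textbf{Keywords:}
subdifferential, Minty variational inequality, Ekeland's principle,
penalization, maximal monotonicity.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:}
49J52, 49K27, 47H05.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A differentiable function whose gradient points away from $\xb$ is minimal at
$\xb$ (see \cite{Bot86}). Jules and Lassonde \cite{JL14} extended this
Minty-type criterion to lower semicontinuous functions $f$ on Banach spaces and
to abstract subdifferentials. Their main theorem amounts to the following:
{\it if a point $\xb$ of an open convex set $U$ does not minimize $f$ on $U$,
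then some $y\in U$ and $y^*\in\del f(y)$ satisfy $f(y)<f(\xb)$ and
$\la y^*,\xb-y\ra>0$.}
They combine a mean value inequality for the directional derivative with an
estimate of that derivative by nearby subgradients, the estimate being obtained
from a sequence of penalized problems. Another route to such tests goes through
Zagrodny's approximate mean value theorem \cite{Zag88,ACL95,Thi95}.

The purpose of this note is to produce the pair $(y,y^*)$ in one step.
After recalling the axioms on $\del$ and Ekeland's principle
(Section \ref{tools}), we obtain the full test (Theorem \ref{main}) by applying
that principle to
\[
f+2\eps\|\cdot-\xb\|+\alpha d_K,
\]
where $d_K$ is the distance to a segment ending at $\xb$.
The sufficient condition for optimality (Corollary \ref{minty}) and the monotone
absorbing property (Theorem \ref{absorb}) then follow as in \cite{JL14}.

The closest earlier argument is that of Ivanov and Zlateva, who proved the
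sufficient condition directly for $U=X$, first for convex functions \cite{IZ17}
and then for lower semicontinuous ones \cite[Theorem 6]{IZ19}. Like them, we add
a convex function vanishing at $\xb$ and test its subgradient inequality at
$\xb$; as in \cite{IZ19}, we work on a neighbourhood of a segment. Letting a
multiple of the norm absorb the error in Ekeland's principle is an idea from
Simons' treatment of the convex case \cite{Sim91} (see also \cite{Phe93}).
Penalizing the distance to a segment is a standard device, used for instance in
\cite{ACL95,JL14}. Our contribution is the observation that these two terms
together remove every approximation step from the proof of the general theorem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Subdifferential and Variational Principle}\label{tools}

Throughout, $X$ is a real Banach space, paired with its dual $X^*$ by
$\la\cdot,\cdot\ra$. For a nonempty set $K\subset X$ we write
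$d_K(z):=\inf_{u\in K}\|z-u\|$; this function is Lipschitz, and it is convex when
$K$ is convex. Functions $f:X\to\xR$ are taken to be proper, that is,
$\dom f:=\{z: f(z)<+\infty\}\ne\emptyset$. We agree that $\sup\emptyset=-\infty$.

The setting is that of \cite{JL14}. A \textit{subdifferential} assigns to each
lower semicontinuous $f$ an operator $\del f:X\rightrightarrows X^*$, which we
identify with its graph. On a convex function $\varphi$ it is given by
\begin{equation}\label{convex}
\del\varphi(y)=\{p\in X^*:\la p,z-y\ra\le\varphi(z)-\varphi(y)\ \ \forall z\in X\}.
\end{equation}
It satisfies $\del(f-x^*)=\del f-x^*$ for $x^*\in X^*$ (we use this only in
Theorem \ref{absorb}), and it obeys the following axiom.

\medbreak
\textit{Separation Principle}.
If $f$ and $\varphi$ are lower semicontinuous, $\varphi$ is convex and is finite
and Lipschitz near $y\in\dom f$, and $y$ is a local minimum point of $f+\varphi$,
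then $0\in\del f(y)+\del\varphi(y)$.
\ps
\textit{Examples}.
The subdifferentials of Clarke and of Ioffe qualify in every Banach space;
see \cite{JL14} for others.
\medbreak

The only outside result we need is Ekeland's principle
\cite[Theorem 1.1]{Eke74}, in the following form.

\begin{theorem}[Ekeland]\label{ekeland}
Let $D\subset X$ be closed, let $g:D\to\xR$ be lower semicontinuous and bounded
from below, let $x\in D$ with $g(x)<+\infty$, and let $\eps>0$. Then there is
$y\in D$ such that $g(y)\le g(x)$ and $y$ minimizes $g+\eps\|\cdot-y\|$ on $D$.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality Test and Monotonicity}

Here is the main theorem of \cite{JL14}. Note that $f$ need not be bounded from
below on $U$, and that $f(\xb)$ may be $+\infty$.

\begin{theorem}[Jules--Lassonde]\label{main}
Suppose that $f:X\to\xR$ is lower semicontinuous on the Banach space $X$ and that
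$\xb$ belongs to an open convex set $U\subset X$. The following assertions are
equivalent:\ps
{\rm(a)} $f(\xb)\le f(y)$ for all $y\in U$;\ps
{\rm(b)} $f(\xb)\le f(y)$ for all $y\in U$ with $\sup\la\del f(y),\xb-y\ra>0$.
\end{theorem}

\proof
Assertion (a) contains (b). Suppose that (a) fails, so that $f(x)<f(\xb)$ for
some $x\in U$. The segment $K:=[x,\xb]\subset U$ is compact, hence $f>m$ on $K$
for some $m\in\R$. The open set $\{z\in U: f(z)>m\}$ contains $K$, so it contains
the closed set $D:=\{z\in X: d_K(z)\le\delta\}$ for some $\delta>0$.
Choose $\eps>0$ small and then $\alpha>0$ large so that
\[
r:=f(x)+2\eps\|x-\xb\|<f(\xb)
\qquad\mbox{and}\qquad
r<m+\alpha\delta,
\]
and put
\[
\psi:=2\eps\|\cdot-\xb\|+\alpha d_K .
\]
Theorem \ref{ekeland}, applied on $D$ to $g:=f+\psi\ge m$, yields a point
$y\in D\subset U$ such that
\begin{subequations}
\begin{gather}
f(y)+\psi(y)\le f(x)+\psi(x)=r, \label{level}\\
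y\mbox{ minimizes } f+\varphi \mbox{ on } D,
\mbox{ where } \varphi:=\psi+\eps\|\cdot-y\|. \label{mini}
\end{gather}
\end{subequations}
By (\ref{level}), we have $f(y)\le r<f(\xb)$; in particular $y\in\dom f$ and
$y\ne\xb$. By (\ref{level}) again, $m+\alpha d_K(y)\le r<m+\alpha\delta$, so $y$
is interior to $D$. Thus (\ref{mini}) makes $y$ a local minimum point of
$f+\varphi$ in $X$. As $\varphi$ is convex and Lipschitz, the Separation
Principle gives $y^*\in\del f(y)$ with $-y^*\in\del\varphi(y)$.
Taking $z=\xb$ in (\ref{convex}) and using $\psi(\xb)=0$, we get
\[
\la y^*,\xb-y\ra\ \ge\ \varphi(y)-\varphi(\xb)
\ =\ \psi(y)-\eps\|\xb-y\|\ \ge\ \eps\|\xb-y\|\ >\ 0 .
\]
Since $y\in U$ and $f(y)<f(\xb)$, assertion (b) fails.
\cqfd

\ps\noindent
{\em Remarks.}
1. The proof in \cite[Lemmas 3 and 4, Theorem 6]{IZ19} builds a barrier
$\mu/(1-\mu)$ from a Minkowski functional $\mu$ and verifies its convexity and
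Lipschitz properties. It then constructs a minimizing sequence of Ekeland points,
splits their subgradients by the convex sum rule, shows that the sequence
converges to $\xb$, and finally lets the weight of the barrier tend to zero.
None of these steps occurs above: a single Ekeland point suffices, and
(\ref{level}) keeps it off the boundary. The same inequality gives
$f(y)<f(\xb)$, which is what distinguishes Theorem \ref{main} from the
sufficient condition alone.
\ps
2. The convexity of $U$ served only to ensure that $K\subset U$. The theorem
therefore holds for every open set that is star-shaped with respect to $\xb$.
\ps
3. The proof also covers the weaker axiom used in \cite{IZ19}. In place of
$y^*\in\del f(y)$, that axiom provides a sequence $(y_n,y_n^*)\in\del f$ with
$y_n\to y$, $f(y_n)\to f(y)$ and $y_n^*\to y^*$ weak$^*$. The sequence $(y_n^*)$
is bounded by the Banach--Steinhaus theorem, so
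$\la y_n^*,\xb-y_n\ra\to\la y^*,\xb-y\ra>0$. For large $n$ we also have
$y_n\in U$ and $f(y_n)<f(\xb)$, and (b) fails at $y_n$.
\medbreak

For completeness we recover the two consequences drawn in \cite{JL14}, by the
same deductions as there. The first is the case where (b) holds vacuously.

\begin{cor}\label{minty}
With $f$, $U$ and $\xb$ as in Theorem \ref{main}, assume that
$\la y^*,\xb-y\ra\le0$ whenever $y\in U$ and $y^*\in\del f(y)$.
Then $\xb$ minimizes $f$ on $U$.
\end{cor}

The second includes Rockafellar's maximal monotonicity theorem \cite{Roc70}.
For $T\subset X\times X^*$, put
\[
T^0:=\{(x,x^*)\in X\times X^*:\la y^*-x^*,y-x\ra\ge0\ \ \forall (y,y^*)\in T\}.
\]
The relations $T\subset T^0$, $T^0\subset T$ and $T=T^0$ define, respectively,
the {\it monotone}, {\it monotone absorbing} and {\it maximal monotone} operators.

\begin{theorem}\label{absorb}
The subdifferential of a proper lower semicontinuous function $f$ on a Banach
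space is monotone absorbing. If $f$ is also convex, it is maximal monotone.
\end{theorem}

\proof
If $(x,x^*)\in(\del f)^0$, then, because $\del(f-x^*)=\del f-x^*$,
Corollary \ref{minty} applies to $f-x^*$ with $U=X$ and $\xb=x$. Hence $x$
minimizes $f-x^*$, and $x\in\dom f$ since $f$ is proper. The Separation Principle
with $\varphi=-x^*$ now gives $x^*\in\del f(x)$. When $f$ is convex, adding two
subgradient inequalities gives the opposite inclusion $\del f\subset(\del f)^0$.
\cqfd

\end{document}
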